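# Worst-Case Retirement Delay of Fixed Investment Policies With Nonnegative Returns

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the target hitting time problem in which the same finite set of actions is available at every stage and each action yields a fresh nonnegative random reward. Suppose that an optimal policy reaches the target within $n\ge2$ stages with probability at least $p$. We ask how many additional stages are needed to attain probability $p$ by repeating one well-chosen action. We prove that the worst-case delay is of exact order $\sqrt n+n/\sqrt{\ln(1/(1-p))}$, with constants independent of the target, the reward laws and the number of actions. For $p\ge1/2$, the order is the same for arbitrary schedules of actions fixed in advance. For the repeated action, the worst-case delay is within $2$ of $\sqrt n$ when $n$ is fixed and $p$ is close to $1$, and it is asymptotic to $n\sqrt{2/p}$ as $p\to0$.**

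***Index Terms*—Adaptivity gap, Markov decision processes, probability criterion, superstationary policy, target hitting time.**

## I. Introduction

In this paper, we determine how much retirement may be postponed when an investor does not react to the performance of his or her fund. Boda, Filar, Lin and Spanjers [1] modeled early retirement as a *Markov decision process* (MDP) in which one maximizes the probability of reaching a target by a deadline. Their optimal policies depend on the part of the target that remains to be earned. They also considered two simpler classes. For *target-independent* (TI) policies they gave conditions for exact optimality [1, Th. 3]. For *superstationary* policies, which stay in one fund, they gave a numerical comparison with the optimum [1, Table II]. We ask what these two classes can guarantee when no such conditions hold. We measure the loss in additional years of work, keeping both the target and the probability of success unchanged.

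Threshold probability criteria for MDPs were developed in [2] and [3], among others, and continuous-time goal problems are solved in [4] and [5]. The closest earlier results on fixed portfolios concern a given market. Breiman [6] proved that the log-optimal portfolio asymptotically minimizes the expected time to reach a distant target, and [7] and [8] optimize exponential rates of shortfall or outperformance probabilities. Worst-case comparisons of adaptive and nonadaptive policies are known as *adaptivity gaps*. They are studied for expected value in [9] and for expected covering cost, with repeatable items, in [10]. A loss of order $\sqrt n$ in expected reward for nonadaptive selection appears in [11], and [12] treats an adaptive knapsack problem with a target probability objective. We know of no earlier determination of the worst-case loss in a quantile of the hitting time.

More precisely, we consider an undiscounted MDP with one system state and nonnegative rewards. This is the retirement model of [1] written in terms of the logarithm of wealth. Put $\Lambda=\ln(1/(1-p))$. We prove that, for $n\ge2$, the worst-case delay of the best superstationary policy lies between two absolute multiples of

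$$\sqrt n+\frac{n}{\sqrt\Lambda}.$$

The same holds for the best TI-policy when $p\ge1/2$ (Theorem 2). For superstationary policies we also find the leading constants as $p\to1$ and as $p\to0$ (Theorem 3).

The upper bounds are derived in Section II, chiefly from an explicit subsolution of the optimality equations. Section III gives four examples that supply the lower bounds. The two are combined in Section IV.

## II. Background and Preliminary Results

### A. Model Description

A *model* consists of a finite action set $A$ and, for each $a\in A$, a nonnegative random variable $X_a$. As in [1], the reward set is bounded and countable, although none of our estimates depends on this. If action $a$ is taken at stage $t$, then the reward $r_t$ has, given the past, the law of $X_a$. Let $W_n=r_1+\dots+r_n$.

In the retirement problem, an action is a portfolio and $X_a$ is the logarithm of one plus its interest rate. The target $x>0$ is the logarithm of the ratio of the target capital to the initial capital.

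Since rewards are nonnegative, the target is hit by stage $n$ exactly when $W_n\ge x$. The *risk* of a policy $\pi$ and the optimal risk are

$$G_n^\pi(x)=P_\pi(W_n<x),\qquad G_n^*(x)=\inf_\pi G_n^\pi(x).$$

By [1, (7) and Th. 1], the infimum is attained and

$$G_0^*(x)=I_{(0,\infty)}(x),\qquad G_{k+1}^*(x)=\min_{a\in A}E\,G_k^*(x-X_a). \tag{1}$$

*Definition 1:* A *schedule* is a deterministic sequence of actions. A *superstationary policy* is a constant schedule.

With one system state, a TI-policy observes nothing but its own actions. It is therefore a mixture of schedules, and its risk is at least that of the best schedule. If $A$ consists of undiversified portfolios, a superstationary policy stays in one fund, as in [1]. Otherwise it maintains a fixed mix. We always compare policies that use the same action set.

*Definition 2:* For $0<p<1$, the *delay* $\Delta_s(n,p)$ is the least integer $d\ge0$ such that, in every model and for every $x>0$,

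$$G_n^*(x)\le1-p\quad\Longrightarrow\quad G_{n+d}^\pi(x)\le1-p\ \text{ for some superstationary }\pi .$$

The delay $\Delta_0(n,p)$ is defined in the same way with TI-policies.

The policy $\pi$ may be selected with knowledge of the model, $x$, $n$ and $p$. Clearly $\Delta_0\le\Delta_s$. Risk is nonincreasing in the horizon, so a counterexample for one value of $d$ shows that the delay exceeds $d$. Throughout, $1-p=e^{-\Lambda}$.

### B. A Lower Bound on the Optimal Risk

We shall see that if every superstationary policy has large risk, then after rescaling every reward $X$ satisfies

$$E\,e^{-\theta X}\ge e^{-\ell-\theta}\qquad\text{for all }\theta\ge0 \tag{2}$$

with a suitable $\ell>0$. For $w>0$, define $F_w(u)=e^{-w/u}$ if $u>0$, and $F_w(u)=0$ otherwise.

*Lemma 1:* Let $X\ge0$ satisfy (2). Let $w,u,m>0$ and $v=u+1$ satisfy

$$mu\ge \ell v+1+2\sqrt{1+muv/w}. \tag{3}$$

Then $E\,F_w(v-X)\ge e^{-m}F_w(u)$.

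*Proof:* Put

$$\alpha=\frac wv,\qquad H=\frac\alpha u+m,\qquad \xi=\frac{\sqrt{1+muv/w}}{v},\qquad \eta=\frac{\xi}{e^H-1}.$$

By (3), $H>m>2\xi$, so $\eta<1/2$. Since $H+\alpha\ge w/u$,

$$\frac{H}{H+\alpha}\le\frac{\alpha+mu}{w}=v\xi^2. \tag{4}$$

Let $h(y)=\alpha y/(v-y)$ for $0\le y<v$, and $h(y)=\infty$ for $y\ge v$. Then $F_w(v-y)=e^{-\alpha-h(y)}$ and $e^{-m}F_w(u)=e^{-\alpha-H}$. So we must prove that $E\,e^{-h(X)}\ge e^{-H}$.

The function

$$R(h)=-\ln\big(\eta+(1-\eta)e^{-h}\big)=h-\ln\big(1+\eta(e^h-1)\big)$$

is increasing and concave, with $R(0)=0$ and $R(H)\ge H-\xi$. Define $\theta$ by $v\theta=\alpha+H+1+v\xi$. We claim that

$$R(h)(1+\alpha/h)\le v\theta\qquad\text{for all }h>0. \tag{5}$$

Let $h_1=\ln((1-\eta)/\eta)>0$. We first show that the left side of (5) is at most $v\theta-1$ for $h\le h_1$. If $h\le H$, this follows from $R(h)\le h$. Otherwise write $h=H+j$ with $j>0$. We have $\eta(e^h-1)\le1$, and $(e^h-1)/(he^{h/2})$ is increasing in $h$. Therefore

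$$h-R(h)\ge(\ln2)\,\eta(e^h-1)\ge(\ln 2)\,\xi\,\frac hH\,e^{j/2}.$$

With $\kappa=(\ln2)\,\xi(H+\alpha)/H$, it follows that

$$R(h)(1+\alpha/h)\le\alpha+H+j-\kappa e^{j/2}.$$

Maximizing over $j$, and then using $\ln y\le y/e$, $4<e^2\ln2$ and (4), we get

$$j-\kappa e^{j/2}\le2\ln\frac{2}{e\kappa}\le\frac4{e^2\kappa}\le v\xi .$$

This settles the case $h\le h_1$. For $h>h_1$ we have $R(h)\le R(\infty)=R(h_1)+\ln2$, and $R(h)/h\le R(h_1)/h_1$ by concavity. So the left side of (5) exceeds its value at $h_1$ by at most $\ln2$, and (5) is proved.

For $0<y<v$ we have $1+\alpha/h(y)=v/y$, so (5) gives $R(h(y))\le\theta y$. This inequality is trivial at $y=0$, and it holds for $y\ge v$ because $R(\infty)\le v\theta$. Also, (3) is equivalent to $\ell+\theta\le H-\xi$. Hence, by (2),

$$\eta+(1-\eta)E\,e^{-h(X)}\ge E\,e^{-\theta X}\ge e^{-\ell-\theta}\ge e^{-R(H)}=\eta+(1-\eta)e^{-H}.\qquad\square$$

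*Theorem 1:* Suppose that every $X_a$ satisfies (2). For $w>0$ and $0<\rho<1$, put

$$\lambda=\frac{\ell+1/(\rho w)}{1-\rho},\qquad \lambda'=\lambda+\frac3{1-\rho}.$$

Then $G_k^*(k+u)\ge e^{-k\lambda}F_{w+k\lambda'}(u)$ for all $k\ge0$ and all real $u$.

*Proof:* We use induction on $k$. The assertion is clear if $k=0$ or $u\le0$. Assume it for $k$, take $u>0$, and put $v=u+1$ and $m=\lambda+\lambda'/u$. Then

$$mu=\ell v+3+\rho mu+\frac{v}{\rho w}\ge \ell v+3+2\sqrt{muv/w}.$$

Thus (3) holds with $w+k\lambda'$ in place of $w$. By (1) and Lemma 1,

$$G_{k+1}^*(k+1+u)\ge e^{-k\lambda}\min_aE\,F_{w+k\lambda'}(v-X_a)\ge e^{-k\lambda-m}F_{w+k\lambda'}(u).$$

The last expression equals $e^{-(k+1)\lambda}F_{w+(k+1)\lambda'}(u)$. $\square$

### C. Upper Bounds on the Delay

*Corollary 1:* Let $d\ge1$ be an integer and $N=n+d$. Then $\Delta_s(n,p)\le d$ provided that, for some $w>0$ and $0<\rho<1$,

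$$\frac{1+1/d}{1-\rho}\Big(\frac{n\Lambda}N+\frac n{\rho w}\Big)+\frac wd+\frac{3n}{(1-\rho)d}<\Lambda. \tag{6}$$

*Proof:* Suppose that every superstationary policy has risk greater than $e^{-\Lambda}$ at horizon $N$. Rescale the rewards so that $x=N$. Chernoff's bound gives $(E\,e^{-\theta X_a})^N\ge e^{-\theta N-\Lambda}$ for every $a$, which is (2) with $\ell=\Lambda/N$. By Theorem 1 with $k=n$ and $u=d$, the left side of (6) is an upper bound for $-\ln G_n^*(x)$. Hence $G_n^*(x)>1-p$. $\square$

*Lemma 2:* If $\Lambda\ge100$, then $\Delta_s(n,p)\le\lceil\max\{10n/\sqrt\Lambda,\ 4\sqrt n,\ 16\}\rceil$.

*Proof:* Let $d$ be the stated bound, and put $N=n+d$, $s=d/N$ and $D=\Lambda s^2$. Since $s\ge\frac12\min\{1,d/n\}\ge5/\sqrt\Lambda$, we have $D\ge25$. Since $d^2\ge8n+8d$, we have $1/d\le s/8$. Choose $\rho=s/4$ and $w=\Lambda sd/4$. Then

$$\frac{1+1/d}{1-\rho}\le(1+s/8)(1+s/3)\le1+s/2 .$$

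Using $n/N=1-s$ and $n/d\le1/s$, the left side of (6) is at most

$$\Lambda\Big(1-\frac s2\Big)+\frac{24}{Ds}+\frac{\Lambda s}4+\frac4s=\Lambda-\frac1s\Big(\frac D4-\frac{24}D-4\Big)<\Lambda.\qquad\square$$

Smaller values of $p$ need a different argument.

*Lemma 3:* i) For all $n$ and $p$, $\Delta_s(n,p)\le\lceil2(\Lambda+1)n/p\rceil$.

ii) For each $\varepsilon>0$ there is $p_\varepsilon>0$ such that $\Delta_s(n,p)\le(1+\varepsilon)n\sqrt{2/p}$ for all $n$ and all $p\le p_\varepsilon$.

*Proof:* Rescale so that $x=1$, and replace each reward by its minimum with $1$. This changes no risk. Suppose that every superstationary policy has risk greater than $1-p$ at horizon $N$, and let $\mu=\max_aE\,X_a$. Since $e^{-y}\le1-y/2$ on $[0,1]$, Chernoff's bound gives $e^{-\Lambda}<e^{1-N\mu/2}$. That is,

$$N\mu<2(\Lambda+1). \tag{7}$$

i) Take $N=n+\lceil2(\Lambda+1)n/p\rceil$. Every policy then has $P(W_n\ge1)\le n\mu<p$.

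ii) Take $N=\lceil(1+\varepsilon)n\sqrt{2/p}\rceil$. The estimates below are for $p\to0$, uniformly in $n$ and in the model. For $k=2,4$, let $q_k=\max_aP(X_a\ge1/k)$. A binomial variable with parameters $N,q_k$ is at least $k$ with probability less than $p$. Splitting the trials into $k$ blocks gives $(1-e^{-q_k\lfloor N/k\rfloor})^k<p$, so $Nq_k\to0$. Consequently

$$p>\binom N2q_2^2(1-q_2)^{N-2}=(1-o(1))\frac{(Nq_2)^2}2.$$

Together with (7), these estimates yield

$$nq_2\le\frac{(1+o(1))p}{1+\varepsilon},\qquad nq_4=o(\sqrt p),\qquad n\mu=O(\sqrt p).$$

Under any policy, $W_n\ge1$ implies one of three events.

1. Some reward is at least $1/2$. This has probability at most $nq_2$.
2. Some reward is at least $1/4$ and the others sum to at least $1/2$. Then $\sum_{t\ne t'}I_{\{r_t\ge1/4\}}r_{t'}\ge1/2$. This has probability at most $2n^2q_4\mu=o(p)$.
3. All rewards are below $1/4$ and $W_n\ge1$. Then the sum of $r_tr_{t'}r_{t''}$ over ordered triples of distinct stages is at least $W_n(W_n-\frac14)(W_n-\frac12)\ge\frac38$. This has probability at most $\frac83(n\mu)^3=o(p)$.

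In the last two cases we used Markov's inequality and conditioned successively on the past. For small $p$, the three probabilities sum to less than $p$. $\square$

## III. Examples

In this section $n\ge2$. The Appendix realizes each example with positive interest rates and compounding wealth.

### A. Three Options

*Lemma 4:* $\Delta_s(n,p)\ge n\sqrt{2p}/\Lambda-n$.

*Proof:* Let $N=\lfloor n\sqrt{2p}/\Lambda\rfloor$. We may assume that $N\ge n$. Define $q$ by $(1-q)^n=1-p$, so that $q\le\Lambda/n$. Put $x=1$ and $\eta=1/(N+1)$, and consider three options.

- Option 0 pays $\eta$.
- Option 1 pays the prize $1-\eta$ with probability $q$, and $\eta^2$ otherwise.
- Option 2 pays the prize $1-\eta^2$ with probability $q$, and $0$ otherwise.

Use option 1 until a prize is paid, and then option 0. If no prize is paid in the first $n-1$ stages, use option 2 at stage $n$. This policy succeeds with probability $1-(1-q)^n=p$.

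Within $N$ stages, option 0 alone cannot reach the target, and each other option alone needs two prizes. The probability of two prizes is at most $\binom N2q^2<p$. Hence $\Delta_s(n,p)\ge N+1-n$. $\square$

### B. One Riskless and One Risky Option

Fix $B>1$ and $0<q<1$. Let $I_1,I_2,\dots$ be independent Bernoulli variables with mean $q$. At stage $t$, the riskless option pays $1$ and the risky option pays $BI_t$. An action is a fraction $\sigma\in[0,1]$ placed in the risky option, with reward

$$1+\sigma Y_t,\qquad Y_t=BI_t-1 .$$

In each of the next two examples, $A$ is any finite set containing the fractions that our policy uses. The first policy is the classical martingale betting system (see [13]).

*Lemma 5:* Let $(1-q)^n=1-p$ and $B=p/q$. Then $\Delta_0(n,p)\ge B(1-1/B)^n>0$.

*Proof:* We have $B>1$ because $n\ge2$. Put $u=B(1-1/B)^n$ and $x=n+u$. Use $\sigma_t=(1-1/B)^{n-t}$ up to the first stage with $I_t=1$, and $\sigma=0$ afterwards. Since $(B-1)\sigma_t-\sum_{i<t}\sigma_i=u$, this policy succeeds with probability $p$.

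Now take a schedule of length $N<x$ whose fractions $\sigma_t$ sum to $S$. It succeeds only if $B\sum_t\sigma_tI_t\ge S+x-N$. By Markov's inequality, this has probability at most $pS/(S+x-N)<p$. $\square$

The next policy raises its stake after losses and lowers it after gains, as in d'Alembert's system [13]. Its payoff dominates that of a sold put option, including a premium. Pathwise replication of this kind goes back to [14]; see also [15]. We show that a schedule needs many additional stages to make up for the premium.

*Lemma 6:* There is an absolute constant $M$ such that, whenever $\min\{n,\Lambda\}\ge M$,

$$\Delta_0(n,p)\ge\frac1{80}\max\Big\{\sqrt{2n},\ \frac n{\sqrt{10\Lambda}}\Big\}.$$

*Proof:* Put

$$B=\max\Big\{2,\Big\lfloor\frac n{5\Lambda}\Big\rfloor\Big\},\quad \nu=\frac nB,\quad K=\frac{\sqrt{nB}}4,\quad d=\Big\lfloor\frac K{20}\Big\rfloor,$$

and let $N=n+d$ and $x=N+B$. Then $B\ge n/(10\Lambda)$ and $\nu\ge\min\{n/2,5\Lambda\}$. For large $M$ we therefore have $B\le K/40$ and $K\le n/4$.

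*Step 1) Choice of $q$.* For $b>0$, let

$$q=\frac{e^b}{e^b+B-1},\qquad\gamma=\frac bB,\qquad \ell=\ln\Big(1+\frac{e^b-1}B\Big)-\gamma .$$

The quantity $\ell$ increases from $0$ with $b$, so we can choose $b$ such that

$$n\ell+\gamma K/10=\Lambda. \tag{8}$$

Let $Z_t=Y_1+\dots+Y_t$, and let $Q$ be the law under which the $I_t$ are independent with mean $1/B$. On the first $t$ stages,

$$dP/dQ=e^{\gamma Z_t-\ell t}. \tag{9}$$

We claim that $\ell\le\gamma$ and $b\ge1/20$. If $B=2$, then $\ell=\ln\cosh\gamma\le\gamma$. If $B>2$, then $n/B\ge5\Lambda$. In that case $b\ge1$ would give $B\ell\ge2\ln\frac{1+e}2-1>\frac15$, contradicting (8). So $b<1$ and $\ell\le(e^b-1-b)/B\le\gamma$. In both cases (8) gives $\Lambda\le2nb/B$, whence $b\ge1/20$.

*Step 2) An adaptive policy.* Use $\sigma_t=(K-Z_{t-1})/(2K)$ up to the first stage at which $|Z_t|\ge K$. Afterwards use $\sigma=0$ if the exit was upward, and $\sigma=1$ if it was downward. We show that, on every path,

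$$W_n-n\ge K/5+\min\{Z_n,0\}. \tag{10}$$

Let $V_t=\sum_{i\le t}Y_i^2=(B-1)t+(B-2)Z_t$. Up to and including the exit stage,

$$W_t-t=\frac{Z_t}2-\frac{Z_t^2}{4K}+\frac{V_t}{4K}.$$

After an upward exit at $z\in[K,K+B)$, we obtain

$$W_n-n\ge \frac K4-\frac{(z-K)^2}{4K}\ge \frac K5.$$

After a downward exit at $z\in(-K-1,-K]$, the later stages add $Z_n-z$, so

$$W_n-n\ge Z_n+\frac K4-\frac{(z+K)^2}{4K}\ge Z_n+\frac K5.$$

If there is no exit, then $V_n\ge(B-1)(n-K)\ge4K^2$ and $Z_n/2-Z_n^2/(4K)\ge\min\{Z_n,0\}$. This proves (10).

Since $x-n\le K/10$, failure implies $Z_n<-K/10$. By (8) and (9), this event has probability at most $e^{-\Lambda}$. Thus $G_n^*(x)\le1-p$.

*Step 3) An arbitrary schedule of length $N$.* Let $\mathcal E$ be the event $\sum_{t\le N}I_t=\lfloor(N+1)/B\rfloor$. Under $Q$, this value is a mode of the sum. Also, under $Q$ the sum lies in $[0,4\nu]$ with probability at least $1/2$, by Markov's inequality. Hence $Q(\mathcal E)\ge1/(10\nu)$. On $\mathcal E$ we have $-B<Z_N\le1$, so (9) gives

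$$P(\mathcal E)\ge \frac{e^{-\ell N-\gamma B}}{10\nu}.$$

By exchangeability, $E[Y_t\mid\mathcal E]\le1/N$ for each $t$. Every schedule therefore has $E[W_N\mid\mathcal E]\le N+1$, and Markov's inequality gives

$$P(W_N<x\mid\mathcal E)\ge\frac{B-1}{N+B}\ge\frac1{6\nu}.$$

By Step 1,

$$\ell N+\gamma B\le\Lambda-\gamma\Big(\frac K{10}-d-B\Big)\le\Lambda-\frac{\gamma K}{40}\le\Lambda-\frac{\sqrt\nu}{3200}.$$

The risk of the schedule is thus at least $e^{-\Lambda}e^{\sqrt\nu/3200}/(60\nu^2)$, which exceeds $1-p$ if $M$ is large enough. Hence $\Delta_0(n,p)\ge d+1>\sqrt{nB}/80$. $\square$

### C. Near Certainty

*Lemma 7:* For each $n$ and all $p$ sufficiently close to $1$, $\Delta_0(n,p)\ge\lceil\sqrt n\rceil-2$.

*Proof:* We may assume that $n\ge5$. Put $u_0=\lceil\sqrt n\rceil-1$, $x=n+u_0$ and $N=x-2$. Define $\varepsilon\in(0,1)$ by

$$2^n\varepsilon^{\,n+n/u_0}=1-p .$$

For $\varphi>0$, option $\varphi$ pays $0$ with probability $\varepsilon^{1+\varphi}$, and $1+1/\varphi$ otherwise. When $k\ge1$ stages remain and the remaining target is $k+u$ with $u>0$, use

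$$\varphi=\frac{k+u}{u(u+1)}.$$

Let $A$ be the finite set of options used when starting from $(k,u)=(n,u_0)$.

We show by induction that the risk from $(k,u)$ is at most $2^k\varepsilon^{k+k/u}$. This is trivial for $k=0$. A zero payment leads to $(k-1,u+1)$, and

$$(1+\varphi)+(k-1)+\frac{k-1}{u+1}=k+\frac ku.$$

A positive payment leads to $(k-1,u')$ with $u'=u(k-1)/(k+u)$. If $k=1$, the target is reached. If $k>1$, then $(k-1)+(k-1)/u'=k+k/u$. Each branch thus contributes at most $2^{k-1}\varepsilon^{k+k/u}$, which completes the induction. In particular, $G_n^*(x)\le1-p$.

Now fix a schedule $\varphi_1,\dots,\varphi_N$, and consider the linear program

$$\text{minimize }\sum_t(1-z_t)(1+\varphi_t)\quad\text{subject to}\quad\sum_tz_t(1+1/\varphi_t)\le N,\quad z\in[0,1]^N.$$

The point $z_t=\varphi_t/(1+\varphi_t)$ is feasible and has value $N$. An optimal vertex has at most one fractional coordinate. Round this coordinate up if its $\varphi_t\ge1$, and down otherwise. Both sums are then less than $N+2$.

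The outcome in which exactly the stages with $z_t=1$ pay therefore has $W_N<x$. Its probability is at least $(1-\varepsilon)^N\varepsilon^{\,n+u_0}$. Since $u_0<n/u_0$, this exceeds $1-p$ once $p$ is close enough to $1$. Hence $\Delta_0(n,p)\ge N+1-n=\lceil\sqrt n\rceil-2$. $\square$

## IV. Results and Interpretations

*Theorem 2:* There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $0<p<1$,

$$c\Big(\sqrt n+\frac n{\sqrt\Lambda}\Big)\le\Delta_s(n,p)\le C\Big(\sqrt n+\frac n{\sqrt\Lambda}\Big).$$

If $p\ge1/2$, the same bounds hold for $\Delta_0(n,p)$.

*Proof:* For the upper bound, take $p_1\le1/2$ as in Lemma 3 ii) with $\varepsilon=1$. That result covers $p\le p_1$, since there $\Lambda\le2p$. Lemma 2 covers $\Lambda\ge100$. In the remaining range, Lemma 3 i) bounds the delay by an absolute multiple of $n$, and $n\le10n/\sqrt\Lambda$.

For the lower bound, first let $p<1/2$. Then $\Lambda<\ln2$ and $2p\ge\Lambda/\ln2$. Lemma 4 gives

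$$\Delta_s(n,p)\ge\frac n{\sqrt\Lambda}\Big(\frac1{\sqrt{\ln2}}-\sqrt{\ln2}\Big)\ge\frac n{3\sqrt\Lambda}.$$

This suffices because $\sqrt n\le n/\sqrt\Lambda$.

Now let $p\ge1/2$. It is enough to bound $\Delta_0$ from below, and Lemma 6 does so when $\min\{n,\Lambda\}\ge M$. Otherwise we apply Lemma 5, noting that $\sqrt n+n/\sqrt\Lambda\le3n$. If $n\le2(1+M)$, its consequence $\Delta_0\ge1$ suffices. If $n>2(1+M)$, then $\Lambda<M$. Since $q\le\Lambda/n$ and $p\ge\Lambda/(1+\Lambda)$, we have $B\ge n/(1+M)\ge2$. Therefore

$$\Delta_0(n,p)\ge Be^{-2n/B}\ge\frac{e^{-2(1+M)}}{1+M}\,n.\qquad\square$$

*Theorem 3:* i) For each $n\ge2$ and all $p$ sufficiently close to $1$,

$$\lceil\sqrt n\rceil-2\le\Delta_0(n,p)\le\Delta_s(n,p)\le\lfloor\sqrt n\rfloor+1 .$$

ii) As $p\to0$, $\Delta_s(n,p)=(1+o(1))\,n\sqrt{2/p}$, uniformly in $n\ge2$.

*Proof:* i) The lower bound is Lemma 7. For $d=\lfloor\sqrt n\rfloor+1$ we have $n(1+1/d)<n+d$. Fix $w=1$ and a $\rho$ so small that the coefficient of $\Lambda$ on the left of (6) is less than $1$. Then (6) holds for all large $\Lambda$.

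ii) Combine Lemma 3 ii) with Lemma 4, using $\Lambda/p\to1$. $\square$

The worst-case relative delay $\Delta_s/n$ thus tends to zero exactly when $n\to\infty$ and $p\to1$. For a cautious investor with a long horizon, some fixed portfolio is nearly as fast as the optimal policy in every model. When $p\ge1/2$, a timetable of allocations fixed in advance does not improve the order of this guarantee. This is so even if all portfolios are formed from one riskless and one two-valued option.

*Remark:* Neither structural assumption can simply be dropped.

i) With several system states, the delay can be infinite. Let the state count the stages in Lemma 5, and let all rewards vanish after stage $n$.

ii) With rewards of both signs, the superstationary delay for the hitting time can be infinite. In Lemma 5, take instead $1<B<p/q$, rewards $\sigma Y_t$ and target $B(1-1/B)^n$. The same policy hits this target within $n$ stages with probability $p$. A constant fraction can hit it only if some running average of the $BI_t$ exceeds $1$. By the maximal ergodic inequality, this has probability at most $qB<p$.

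## V. Conclusion

For the retirement model of [1], with nonnegative returns that are independent and identically distributed over time, we have found the order of the worst-case delay of superstationary policies for every $n\ge2$ and every $p$. We have done the same for TI-policies when $p\ge1/2$.

Some questions remain. The constants in Theorem 2 have not been optimized, and the value of $c$ given by the proof is very small. We have not determined the order of $\Delta_0$ as $p\to0$. Finally, the number of actions in Lemmas 5–7 grows with $n$, so the delay may be smaller when that number is fixed.

## Appendix

We express the examples in terms of interest rates. In Lemmas 4 and 7, give each option the interest rate $e^{X_a}-1$ and allow only undiversified portfolios. The logarithmic growth of wealth is then exactly $W_t$.

In Lemmas 5 and 6, give the two options the interest rates $\delta$ and $\delta BI_t$. The portfolio $\sigma$ has interest rate $\delta r_t$, where $r_t=1+\sigma Y_t\in[0,B]$. The logarithmic growth of wealth, divided by $\delta$, therefore lies in $[W_t-t\delta B^2/2,\ W_t]$.

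Over all schedules from the finite set $A$, the variable $W_N$ has finitely many possible values. So there is $g\in(0,x)$ such that $W_N<x$ implies $W_N<x-g$. Choose $\delta$ with $n\delta B^2/2\le g$, and let the target capital be $e^{\delta(x-g)}$ times the initial capital. Every success of the adaptive policy remains a success, and every failure of a schedule remains a failure.

In all four examples there are finitely many failing outcomes, and each misses the target strictly. Adding a small constant to all interest rates thus makes them positive and preserves the lower bounds.
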